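\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\s{\sigma}
\def\t{\tau}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The Gaussian universality class of the Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the Hopfield model with $N$ spins and $K\sim\alpha N$ patterns, $\alpha>0$, whose entries are i.i.d., centered and of unit variance. We prove that its limiting free energy equals that of Gaussian patterns at all loads and temperatures if and only if the entries satisfy the $L_1$ Khintchine inequality with the Gaussian constant, $\E|\sum_\mu v_\mu\xi_\mu|\leq\sqrt{2/\pi}\,|v|$. We also prove that for $\alpha>0.16$ the free energy is universal at every temperature, with no further condition on the law. In both cases, if the entries are subgaussian and their first $m\geq3$ moments are Gaussian, the two free energies differ by $O(N^{-(m-1)/2})$ and the disorder-averaged Gibbs measures are contiguous. The main tool is a property of the Parisi equation: the second derivative of its solution is a mixture of centered Gaussian densities.
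\end{abstract}

\section*{Introduction}

The free energy of the Sherrington--Kirkpatrick model depends on the law of the couplings only through its first two moments \cite{CH,ch}. Genovese \cite{G} proved universality for bipartite spin glasses with bounded spins. The Hopfield model is a bipartite spin glass in which one party is Gaussian, and there his argument stops, because it requires a bound on the derivatives of the correlation $\omega(\s_i\t_\mu)$ between the parties. He expected universality to fail in part of the phase diagram. He left open the problem of estimating these derivatives and of finding a region where it holds.

The limiting free energy is now known for Gaussian and for $\pm1$ patterns, by the work of Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABC}; see also \cite{CCM,BD}. It is shown in \cite{ABC} that the two limits agree for $\beta\leq1$, and differ at low temperature when $\alpha<(\pi-2)^2/8\pi\approx0.052$. For a general law, Chen and Sen \cite{CS} showed that the ground state energy is not universal at small load if some normalized linear combination of the entries has a larger $L_1$ norm than a Gaussian variable. Universality under a non-condensation hypothesis is discussed in \cite{ABBFP}. We know of no unconditional proof of universality, at a fixed positive load, with $\beta>1$.

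In this work we show that the obstruction found by Chen and Sen is the only one. If it is absent, the free energy is universal in the whole phase diagram, whether or not replica symmetry is broken. This characterizes the Gaussian universality class. For instance, symmetric patterns with values $0,\pm c$ belong to it exactly when an entry is nonzero with probability at most $1/3$. For the laws outside the class, we show that universality can fail only if $\alpha\leq0.16$. Finally, for subgaussian entries with vanishing third moment, we prove the derivative estimate asked for in \cite{G}, both for the laws in the class and, for the other laws, in the non-retrieval phase.

The idea is the following. A pattern with macroscopic overlap acts on the spins as a random external field, so we have to compare spin glasses in different random fields. By the cavity method, the response of the pressure to the field at one site is a solution of the Parisi equation, for an order parameter that we do not know. We prove that \emph{every} such solution is, up to a constant, a positive combination of the functions $x\mapsto\E|x+\sqrt s\,g|$, with $g$ Gaussian. The Khintchine inequality controls exactly these functions.

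The paper is organized as follows. Section 1 defines the models and Section 2 states the results. The proofs are in Section 3. Section 4 collects remarks and open problems.

\section{The Structure of the Model}

A \emph{noise} is a real random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. We use the same letter for an $N\times K$ matrix $(\xi_{i\mu})$ of independent copies, with rows $\xi_i\in\R^K$. The standard Gaussian noise is denoted by $g$, and $|\cdot|$ is the Euclidean norm. Throughout, $K/N\to\alpha\in(0,\infty)$ and $\beta>0$. The pressure of the Hopfield model is
$$
A_N^\xi=\frac1N\,\E\log 2^{-N}\sum_{\s\in\{\pm1\}^N}\exp\Big(\frac{\beta}{2N}\Big|\sum_i\s_i\xi_i\Big|^2\Big).
$$

For a nonzero finite measure $\nu$ on $\R^K$, consider the bipartite model
$$
Z(\nu)=2^{-N}\sum_\s\int e^{\sum_i\s_i\xi_i\cdot\t}\,\nu(d\t)=\int\prod_i\cosh(\xi_i\cdot\t)\,\nu(d\t),
$$
with pressure $A_N^\xi(\nu)=N^{-1}\E\log Z(\nu)$. We write $\omega$ for the Boltzmann state on $(\s,\t)$ and for its products on replicas $(\s^\ell,\t^\ell)$, and $\av{\cdot}=\E\,\omega(\cdot)$. Let $\M_R$ be the set of nonzero finite measures on the ball $\{|\t|\leq R\}$.

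If $\gamma$ is the centered Gaussian law with covariance $(\beta/N)I$, then $A_N^\xi=A_N^\xi(\gamma)$. In this model the law of $\t$ given $\s$ is $\gamma$ translated by $\beta N^{-1}\sum_i\s_i\xi_i$, that is, by $\beta$ times the vector of overlaps with the patterns. The spins of the second party in the usual normalization are $\hat\t_\mu=\sqrt{N/\beta}\,\t_\mu$.

We also need the model with Gaussian noise and an external field,
$$
P_N(\nu,h)=\frac1N\,\E\log\int\prod_i\cosh(g_i\cdot\t+h_i)\,\nu(d\t),
$$
where the $h_i$ are independent copies of a random variable $h$, independent of $g$.

We use one result from \cite[Theorems 1.1 and 1.3, Corollary 1.5]{ABC}. For a constant field $b$, the limit $B(b)=\lim_NP_N(\gamma,b)$ exists, and the pressures for Gaussian and for $\pm1$ patterns converge to
\begin{equation}\label{eq:ABC}
A^g=B(0),\qquad A^\pm=\max_{b\geq0}\Big\{B(b)-\frac{b^2}{2\beta}\Big\}.
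\end{equation}
We say that $(\alpha,\beta)$ is in the \emph{non-retrieval phase} if $b=0$ is the only maximizer in (\ref{eq:ABC}). This is the case for $\beta\leq1$ \cite[Corollary 1.5]{ABC}. The proof of Theorem \ref{th:1} does not use these facts.

\section{Results}

The Khintchine constant of a noise is
$$
\kappa(\xi)=\sup\Big\{\E\Big|\sum_{\mu=1}^kv_\mu\xi_{1\mu}\Big|\ :\ k\geq1,\ v\in\R^k,\ |v|=1\Big\}.
$$
By the central limit theorem and the Cauchy--Schwarz inequality, $\sqrt{2/\pi}\leq\kappa(\xi)\leq1$. Our main result is the following.

\begin{theorem}\label{th:1}
For every noise $\xi$ the following are equivalent.
\begin{itemize}
\item[(i)] $\kappa(\xi)=\sqrt{2/\pi}$.
\item[(ii)] $A_N^\xi-A_N^g\to0$ for all $\alpha,\beta>0$.
\item[(iii)] $\limsup_N\sup_{\nu\in\M_R}\big[A_N^\xi(\nu)-A_N^g(\nu)\big]\leq0$ for all $\alpha,R>0$.
\end{itemize}
\end{theorem}

We call such a noise \emph{universal}. In (iii) the law of the second party is arbitrary within the ball: no symmetry or product structure is assumed. The criterion is easy to apply.

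\begin{corollary}\label{cor:1}
\begin{itemize}
\item[(a)] A symmetric noise with $\E\cos(t\xi)\geq e^{-t^2/2}$ for all $t$ is universal. This includes every mixture of centered Gaussian laws with total variance one.
\item[(b)] A noise with $\E\xi^4<3$ is not universal.
\item[(c)] The diluted noise, equal to $0$ with probability $1-d$ and to $\pm d^{-1/2}$ with probability $d/2$ each, is universal if and only if $d\leq1/3$.
\item[(d)] For every $m$ there is a bounded noise which is not universal and whose first $m$ moments are Gaussian.
\end{itemize}
\end{corollary}

Next we give a region in which all laws have the same pressure. Let
\begin{equation}\label{eq:cstar}
J(z)=\int_0^ze^{-t^2/2}dt,\qquad c_*=\sup_{z>0}\Big(\frac1z-\frac{e^{-z^2/2}}{J(z)}\Big),\qquad\alpha_*=c_*^2.
\end{equation}
We will prove that $\alpha_*\leq0.16$. Numerically, $\alpha_*\approx0.150$.

\begin{theorem}\label{th:2}
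For every noise $\xi$ and all $\alpha,\beta>0$,
\begin{equation}\label{eq:sandwich}
A^g\leq\liminf_NA_N^\xi\leq\limsup_NA_N^\xi\leq A^\pm .
\end{equation}
If $\alpha>\alpha_*$, then $(\alpha,\beta)$ is in the non-retrieval phase for every $\beta$, and hence $A_N^\xi\to A^g$ for every noise.
\end{theorem}

At zero temperature these become statements about the operator norm $\|\xi\|_{2\to1}=\sup_{|u|\leq1}\sum_i|\xi_i\cdot u|$. The ``only if'' part below is due to Chen and Sen \cite[Theorem 1.8]{CS}.

\begin{corollary}\label{cor:2}
We have $\E\|\xi\|_{2\to1}=\E\|g\|_{2\to1}+o(N)$ for every $\alpha>0$ if and only if $\kappa(\xi)=\sqrt{2/\pi}$. For $\alpha>\alpha_*$, and in particular for square matrices, it holds for every noise.
\end{corollary}

The third theorem extends to the Hopfield model the rate obtained in \cite[Theorem 1]{G} for bounded spins, when $m\geq3$, and gives the estimate on the derivatives.

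\begin{theorem}\label{th:3}
Let $\xi$ be a subgaussian noise whose first $m\geq3$ moments are Gaussian. Assume that $\xi$ is universal, or that $(\alpha,\beta)$ is in the non-retrieval phase. Then in the Hopfield model, with positive constants independent of $N$:
\begin{itemize}
\item[(a)] $|A_N^\xi-A_N^g|\leq CN^{-(m-1)/2}$.
\item[(b)] For every $n$ and every measurable set $S$ of $n$-tuples of configurations,
$$
\E_\xi\,\omega(S)\leq\exp\big(C_nN^{-(m-3)/2}\big)\,\E_g\,\omega(S)+C_n\exp\big(-cN^{2/(m+1)}\big),
$$
and the same holds with $\xi$ and $g$ exchanged.
\item[(c)] For every $k\geq1$,
$$
\E\,\omega(|\hat\t_\mu|^k)\leq C_k,\qquad \E\Big|\frac{\partial^k}{\partial\xi_{i\mu}^k}\,\omega(\s_i\hat\t_\mu)\Big|\leq C_kN^{-k/2}.
$$
\end{itemize}
\end{theorem}

By (b), the averaged laws of $n$ replicas are mutually contiguous, and their total variation distance tends to zero if $m\geq4$. By (c), the overlap with a given pattern is $O(N^{-1/2})$. For $\pm1$ patterns the theorem applies, with $m=3$, at every temperature when $\alpha>\alpha_*$.

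All these results rest on the next proposition. For a probability measure $\zeta$ on $[0,a]$, let $\Phi$ solve the Parisi equation
$$
\partial_t\Phi+\tfrac12\big(\partial_x^2\Phi+\zeta([0,t])(\partial_x\Phi)^2\big)=0,\qquad\Phi(a,x)=\log\cosh x,
$$
and put $\Psi_\zeta=\Phi(0,\cdot)$. For $s>0$ let $\phi_s(x)=\E|x+\sqrt s\,g|-\E|\sqrt s\,g|$, so that
\begin{equation}\label{eq:phi}
\phi_s'(x)=\sqrt{\tfrac2\pi}\,J\big(x/\sqrt s\big),\qquad\phi_s''(x)=\sqrt{\tfrac{2}{\pi s}}\,e^{-x^2/2s}.
\end{equation}

\begin{proposition}\label{pr:1}
If $\zeta$ is supported in $[q_0,a]$, with $q_0\geq0$, there is a finite positive measure $\rho$ on $\{s>0:s\geq q_0\}$ such that
$$
\Psi_\zeta(x)=\Psi_\zeta(0)+\int\phi_s(x)\,\rho(ds).
$$
\end{proposition}

One consequence, the concavity of $\Psi_\zeta$ as a function of $x^2$, was proved in \cite{ABC}, where it reduces several $\pm1$ patterns to one. Comparisons of $\partial_x^2\Phi$ with a single Gaussian function appear in \cite{Lo}.

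\section{Proofs}

\subsection{The Parisi equation}

\begin{proof}[Proof of Proposition \ref{pr:1}]
We show that $\partial_x^2\Phi$ is a completely monotone function of $y=x^2/2$.

Let first $\zeta$ have finite support. By the Cole--Hopf transformation, $\Phi$ is even in $x$, $|\partial_x\Phi|\leq1$, and all higher $x$-derivatives are bounded and continuous. Moreover $\Phi$ is smooth on each of the finitely many time intervals on which $\zeta([0,t])$ takes a constant value $z\geq0$. Reverse the direction of time, and regard
$$
W=\partial_x^2\Phi,\qquad U=x\,\partial_x\Phi
$$
as functions of $(t,y)$. Primes denote $\partial_y=x^{-1}\partial_x$. If $f$ is even with bounded derivatives of all orders, so is $x^{-1}\partial_xf=\int_0^1(\partial_x^2f)(\lambda x)\,d\lambda$. Hence all $y$-derivatives of $W$ are bounded and continuous on $y\geq0$. Differentiating the equation twice in $x$ gives
$$
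\partial_tW=yW''+\tfrac12W'+z\,(UW'+W^2),
$$
and we have
$$
V:=U'=W(t,y)+\int_0^1W(t,\lambda^2y)\,d\lambda .
$$
Put $W_k=(-\partial_y)^kW$ and $V_k=(-\partial_y)^kV$. By the last formula, $W_k\geq0$ everywhere implies $V_k\geq0$ everywhere. The Leibniz rule gives
\begin{align*}
\partial_tW_k={}&yW_k''+\big(k+\tfrac12+zU\big)W_k'\\
&+z\sum_{j=1}^k\binom kjV_{j-1}W_{k-j+1}+z\sum_{j=0}^k\binom kjW_jW_{k-j}.
\end{align*}
The point is that every product in the two sums carries a plus sign.

At the initial time all the $W_k$ are nonnegative, since
$$
\frac1{\cosh^2x}=\prod_{n\geq1}\Big(1+\frac{8y}{\pi^2(2n-1)^2}\Big)^{-2}
$$
is a product of completely monotone functions of $y$. Let $k\geq0$, and assume that $W_j\geq0$ at all times for $j<k$. Dropping the products that do not contain $W_k$, we get
\begin{equation}\label{eq:super}
\partial_tW_k\geq yW_k''+\big(k+\tfrac12+zU\big)W_k'+c(t,y)W_k
\end{equation}
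with $c$ bounded. Since $|U|\leq1+y$, for $C$ large and any $\eps>0$ the function $\widetilde W=W_k+\eps e^{Ct}(1+y)$ satisfies (\ref{eq:super}) strictly. It is positive at the initial time, and at all times for large $y$. Suppose that it has a first zero. There its left time derivative is nonpositive. If $y>0$, then $\widetilde W'=0$ and $\widetilde W''\geq0$. If $y=0$, then $\widetilde W'\geq0$ and $U=0$. In both cases the right side of (\ref{eq:super}) is nonnegative, a contradiction. Letting $\eps\to0$ gives $W_k\geq0$ and completes the induction.

For general $\zeta$ we approximate by finitely supported measures. The $x$-derivatives of $\Phi$ converge \cite{AC}, and complete monotonicity passes to pointwise limits.

By Bernstein's theorem, $\partial_x^2\Phi(q_0,x)$ is a mixture of the functions $e^{-\lambda x^2/2}$, $\lambda\geq0$. Its integral over $\R$ is at most $2$, so $\lambda=0$ carries no mass. By (\ref{eq:phi}), $\partial_x^2\Phi(q_0,\cdot)=\int\phi_s''\,\rho_0(ds)$, where $\rho_0$ is a measure on $(0,\infty)$ of mass at most one. On $[0,q_0)$ the Parisi equation is the heat equation, which turns $\phi_s''$ into $\phi_{s+q_0}''$. We integrate twice and use that $\Psi_\zeta$ is even.
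\end{proof}

\subsection{Comparison of random fields}

For an $N\times K$ matrix $\eta$ let
$$
L(\eta)=\frac1N\|\eta\|_{2\to1}=\frac1N\max_\s\Big|\sum_i\s_i\eta_i\Big|.
$$
If the entries are i.i.d.\ and centered, then symmetrization and contraction \cite[Lemma 6.3, Theorem 4.12]{LT} give, with independent random signs $\epsilon_i$,
\begin{equation}\label{eq:L}
\|L(\eta)\|_{L_2}\leq\|\eta_{11}\|_{L_2}+\frac4N\Big(\E\Big|\sum_i\epsilon_i\eta_i\Big|^2\Big)^{1/2}=\Big(1+4\sqrt{K/N}\Big)\|\eta_{11}\|_{L_2}.
\end{equation}
Since $\log\cosh$ is $1$-Lipschitz, moving each point $\t$ by at most $\delta$ therefore changes a pressure by $O(\delta)$. For Gaussian noise, $\nu\in\M_R$, and independent fields with second moments at most $R^2$, the Poincar\'e and Efron--Stein inequalities give
\begin{equation}\label{eq:var}
\operatorname{Var}\log Z\leq CR^2N.
\end{equation}

We recall two standard facts of the cavity method. Consider any sequence of models with Gaussian noise, $N$ or $N-1$ sites, fields as in (\ref{eq:var}), and $\nu$ carried by a sphere $\{|\t|=r\}$ of fixed radius $r>0$. Put $q_{\ell\ell'}=\t^\ell\cdot\t^{\ell'}$. Add to the exponent the perturbation
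\begin{equation}\label{eq:pert}
N^{1/3}\sum_{k\geq1}2^{-k}\theta_kY_k(\t/r),\qquad\E\,Y_k(u)Y_k(u')=(u\cdot u')^k,
\end{equation}
where the $Y_k$ are independent centered Gaussian fields and $\theta\in[1,2]^{\mathbb N}$. It changes the pressure by $O(N^{-1/3})$, and the variance of $\log Z$ remains $O(N)$.

\medskip
\noindent\textbf{(F1)} For $n\geq2$ and $k\geq1$ let
$$
\Delta_{n,k}(\theta)=\sup_{|f|\leq1}\Big|n\av{fq_{1,n+1}^k}-\av f\av{q_{12}^k}-\sum_{\ell=2}^n\av{fq_{1\ell}^k}\Big|,
$$
where $f$ is a function of $(\s^\ell,\t^\ell)_{\ell\leq n}$. If the $\theta_k$ are i.i.d.\ uniform, then $\E_\theta\Delta_{n,k}\to0$.

These are the Ghirlanda--Guerra identities \cite[Section 3.2]{P}. The proof bounds $\Delta_{n,k}$ by a constant times $N^{-1/3}\av{|Y_k-\av{Y_k}|}$, and uses only the constant self-overlap and the variance bound.

\medskip
\noindent\textbf{(F2)} Suppose that all $\Delta_{n,k}(\theta^N)$ tend to zero, and that the law of $q_{12}$ under $\av\cdot$ converges to $\zeta$. Then $\zeta$ is supported in $[0,r^2]$ and, for an independent standard Gaussian vector $g_0$,
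$$
\E\log\omega\big(\cosh(x+g_0\cdot\t)\big)\to\Psi_\zeta(x),\qquad x\in\R,
$$
where the Parisi equation is solved on $[0,r^2]$.

This is the combination of Talagrand's positivity principle, Panchenko's ultrametricity theorem and approximation by Ruelle cascades that gives the lower bound in the Parisi formula \cite[Chapter 2 and Section 3.6]{P}.

\medskip
For random variables, write $h\preceq h'$ if $\E\phi_s(h)\leq\E\phi_s(h')$ for all $s>0$.

\begin{proposition}\label{pr:2}
For every $R$ we have $P_N(\nu,h)\leq P_N(\nu,h')+o(1)$, uniformly over $\nu\in\M_R$ and over $h\preceq h'$ with second moments at most $R^2$.
\end{proposition}

\begin{proof}
Cut the ball into finitely many shells of width $\delta$, and push the part of $\nu$ in each shell onto its outer sphere. By (\ref{eq:L}) and (\ref{eq:var}), $P_N(\nu,h)$ equals the largest of the resulting pressures up to $O(\delta)+O_\delta(N^{-1/2})$, and likewise for $h'$. So we may assume that $\nu$ is carried by a sphere of fixed radius.

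Suppose that $P_N(\nu,h)-P_N(\nu,h')\geq3\eps$ along a sequence, where $\nu,h,h'$ depend on $N$. Add the perturbation (\ref{eq:pert}), and replace $h_i$ by $h_i'$ one site at a time. At step $i$, the quantity $\E\log Z$ decreases by
$$
I(\theta)=\E\Psi_N(h)-\E\Psi_N(h'),\qquad\Psi_N(x)=\E\log\omega'\big(\cosh(x+g_i\cdot\t)\big),
$$
where $\omega'$ is the state of the other $N-1$ sites at that step. For large $N$ there is thus a step $i=i(N)$ with $\E_\theta I\geq2\eps$.

The function $\Psi_N$ is $1$-Lipschitz, so $|I|\leq2R$, and $I\geq\eps$ with $\theta$-probability at least $\eps/2R$. By (F1) we can choose $\theta^N$ such that $I(\theta^N)\geq\eps$ and all $\Delta_{n,k}(\theta^N)$ tend to zero for $\omega'$. By (F2), along a subsequence $\Psi_N\to\Psi_\zeta$ locally uniformly, for some $\zeta$. The fields are uniformly integrable, hence
$$
I(\theta^N)=\E\Psi_\zeta(h)-\E\Psi_\zeta(h')+o(1).
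$$
By Proposition \ref{pr:1} we have $\E\Psi_\zeta(h)\leq\E\Psi_\zeta(h')$, a contradiction.
\end{proof}

\subsection{Removing the non-condensed patterns}

We begin with three estimates. Let $\gamma_R$ be the restriction of $\gamma$ to $\{|\t|\leq R\}$. Let $\gamma_R^{\leq\delta}$ and $\gamma_R^{>\delta}$ be its further restrictions to $\{\|\t\|_\infty\leq\delta\}$ and $\{\|\t\|_\infty>\delta\}$.

\medskip
\noindent\emph{Cut-off.} Take $R\geq4\sqrt{\alpha\beta}$, so that $\gamma(|\t|\leq R/2)\geq1/2$ for large $N$, and write $L=L(\xi)$. If $\beta L\leq R/2$, the conditional law of $\t$ given $\s$ shows that $Z(\gamma_R)\geq Z(\gamma)/2$. In any case $Z(\gamma_R)\geq1/2$ and $Z(\gamma)\leq e^{N\beta L^2/2}$. Therefore
\begin{equation}\label{eq:cut}
0\leq A_N^\xi-A_N^\xi(\gamma_R)\leq\frac{\log2}N+\frac\beta2\,\E\big[L^2;\,\beta L>R/2\big].
\end{equation}
For subgaussian noise, $L\leq N^{-1/2}\|\xi\|_{\rm op}$ gives $\P(L>t)\leq e^{-cNt^2}$ for large $t$. Every noise is an $L_2$ limit of bounded noises, so by (\ref{eq:L}) the variables $L^2$ are uniformly integrable. Thus, for every noise, the last term in (\ref{eq:cut}) tends to zero as $R\to\infty$, uniformly in $N$.

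\medskip
\noindent\emph{Concentration.} For subgaussian noise and $\nu\in\M_R$,
\begin{equation}\label{eq:conc}
\P\big(|\log Z(\nu)-\E\log Z(\nu)|\geq Nt\big)\leq2e^{-cN\min(t,t^2)},
\end{equation}
with $c$ independent of $\nu$. Indeed, adding row $i$ to the system of the other rows, with state $\omega'$, increases $\log Z$ by $X_i=\log\omega'(\cosh(\xi_i\cdot\t))\geq0$, and $\E[e^{X_i}\,|\,\xi_j,\,j\neq i]\leq C$. So the martingale differences along the rows have bounded conditional exponential moments, and Bernstein's inequality applies.

\medskip
\noindent\emph{Rotation invariance.} For Gaussian noise and $\nu=\gamma_R$, the law of $\t$ under $\av\cdot$ is rotation invariant. For $2<p<\infty$ the norm $\|\cdot\|_p$ is $1$-Lipschitz, with mean $O(K^{1/p-1/2})$ on the unit sphere. Concentration on the sphere gives
\begin{equation}\label{eq:rot}
\E_g\,\omega\big(\|\t\|_p>u\ \big|\ |\t|\leq R\big)\leq e^{-cNu^2}\qquad\text{for }u\geq u_0:=C_0N^{1/p-1/2}.
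\end{equation}
Use this with $\|\t\|_\infty\leq\|\t\|_3$. For fixed $0<\delta<R$, by (\ref{eq:conc}) and by Jensen's inequality respectively,
\begin{equation}\label{eq:gauss}
A_N^g(\gamma_R^{\leq\delta})=A_N^g(\gamma_R)+o(1),\qquad A_N^g(\gamma_R^{>\delta})\leq A_N^g-c\delta^2+o(1).
\end{equation}

The next lemma is a form of the Lindeberg argument \cite{CH,ch,G}. Its second, multiplicative, part is needed only for Theorem \ref{th:3}.

\begin{lemma}\label{le:1}
Let $\xi$ be a subgaussian noise whose first $p-1$ moments are Gaussian, $p\geq3$. Let $\nu\in\M_R$ be carried by $\{\|\t\|_p\leq u\}$, and allow arbitrary fixed external fields. Then
$$
|A_N^\xi(\nu)-A_N^g(\nu)|\leq Cu^p,
$$
and for every bounded nonrandom function $f\geq0$ of $n$ replicas,
$$
e^{-CNu^p}\,\E_g\omega(f)\leq\E_\xi\omega(f)\leq e^{CNu^p}\,\E_g\omega(f).
$$
The constant depends only on $p,n,R$ and the law of $\xi$.
\end{lemma}

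\begin{proof}
Under $\E_t$, let each entry be independently a copy of $\xi$ with probability $t$, and of $g$ otherwise. Let $F=\omega(f)$, or let $F=\log Z$ and $f=1$. The $p$-th derivative of $F$ in the entry $(i,\mu)$ is a fixed linear combination of terms $\omega(f\prod_{j\leq p}\s_i^{\ell_j}\t_\mu^{\ell_j})$ with $\ell_j\leq n+p$. So it is bounded by $CT_\mu$, where
$$
T_\mu=\omega\Big(f\sum_{\ell\leq n+p}|\t_\mu^\ell|^p\Big).
$$
Changing one entry by $x$ multiplies $T_\mu$ by a factor between $e^{-C|x|}$ and $e^{C|x|}$.

Fix the other entries, and expand $F$ around the value $0$ of the entry $(i,\mu)$. The terms of order less than $p$ have the same mean under the two laws. The means of the remainders are at most a constant times the value of $T_\mu$ at $0$, which is at most a constant times the mean of $T_\mu$ over that entry. Summing over the entries,
$$
\Big|\frac d{dt}\E_tF\Big|\leq CN\sum_\mu\E_tT_\mu\leq CNu^p\,\E_t\omega(f).
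$$
Integration in $t$ gives the first claim, and Gronwall's lemma the second.
\end{proof}

We now separate the large coordinates of $\t$. For $\pm1$ patterns this device is due to \cite{ABC} and \cite{BD}; we need it for general $\xi$ and $\nu$. Fix $\delta\in(0,1)$, and call a coordinate large if $|\t_\mu|>\delta$. Let $\t'$ be $\t$ with the large coordinates set to zero. Let $v(\t)$ be $\t-\t'$ with each coordinate rounded towards zero to a multiple of $\delta^2$. Its support is exactly the set of large coordinates. Let $\nu_v$ be the image under $\t\mapsto\t'$ of the restriction of $\nu$ to $\{v(\t)=v\}$.

\begin{lemma}\label{le:2}
For every noise $\xi$ and every $R$,
$$
\lim_{\delta\to0}\limsup_N\sup_{\nu\in\M_R}\Big|A_N^\xi(\nu)-\max_{v:\,\nu_v\neq0}P_N(\nu_v,\,v\cdot\xi_1)\Big|=0.
$$
\end{lemma}

\begin{proof}
By (\ref{eq:L}) and $|v|\leq R$, both terms are Lipschitz functions of $\xi\in L_2$, uniformly in $N,\delta,\nu$. So we may take $\xi$ bounded.

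There are at most $R^2/\delta^2$ large coordinates, so the number of possible $v$ is polynomial in $N$. By (\ref{eq:conc}), $A_N^\xi(\nu)$ equals, up to $o(1)$, the largest of the pressures restricted to the sets $\{v(\t)=v\}$. On such a set $|\t-v-\t'|\leq R\delta$, so replacing $\t$ by $v+\t'$ costs $O(\delta)$.

We obtain the model with measure $\nu_v$ and fields $v\cdot\xi_i$. These fields involve only columns on which $\t'$ vanishes. We condition on them and apply Lemma \ref{le:1} with $p=3$. Since $\|\t'\|_3^3\leq R^2\delta$, the other columns can be made Gaussian at a cost $O(\delta)$.
\end{proof}

Apply Lemma \ref{le:2} to $\nu=\gamma_R$ and keep only $v=0$, for which $\nu_0=\gamma_R^{\leq\delta}$. With (\ref{eq:gauss}) and (\ref{eq:cut}) this gives, for every noise,
\begin{equation}\label{eq:lower}
\liminf_N\,(A_N^\xi-A_N^g)\geq0.
\end{equation}

\subsection{The universality class}

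\begin{proof}[Proof of Theorem \ref{th:1}]
Assume (i). Append to a vector $v$ another $n$ coordinates equal to $\sqrt{s/n}$, and let $n\to\infty$. By the central limit theorem and uniform integrability,
$$
\E|v\cdot\xi_1+\sqrt s\,g|\leq\sqrt{2/\pi}\,\sqrt{|v|^2+s}=\E|v\cdot g_1+\sqrt s\,g|,
$$
where $g$ is independent of $\xi_1$ and $g_1$. In other words,
\begin{equation}\label{eq:order}
v\cdot\xi_1\preceq v\cdot g_1\qquad\text{for every }v.
\end{equation}
By Proposition \ref{pr:2}, $P_N(\nu_v,v\cdot\xi_1)\leq P_N(\nu_v,v\cdot g_1)+o(1)$, uniformly in $\nu$ and $v$. Lemma \ref{le:2}, applied to both $\xi$ and $g$, gives (iii).

Statement (iii) for $\nu=\gamma_R$, together with (\ref{eq:cut}) and (\ref{eq:lower}), gives (ii).

For the last implication we follow \cite[Proposition 1.6]{ABC} and \cite[Theorem 1.8]{CS}. Clearly
\begin{equation}\label{eq:ground}
\tfrac\beta2\,\E L(\xi)^2-\log2\leq A_N^\xi\leq\tfrac\beta2\,\E L(\xi)^2.
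\end{equation}
Let $v$ be a unit vector supported on the first $k$ coordinates, and choose $\s_i=\pm1$ with the sign of $v\cdot\xi_i$. This choice is independent of the other columns, so
$$
\E L(\xi)^2\geq(\E|v\cdot\xi_1|)^2+(K-k)/N.
$$
On the other hand, the Chevet--Gordon inequality gives $\E L(g)\leq\sqrt{2/\pi}+\sqrt{K/N}$, and $\operatorname{Var}L(g)\leq1/N$. Hence
$$
\liminf_N\,(A_N^\xi-A_N^g)\geq\frac\beta2\Big(\kappa(\xi)^2-\frac2\pi-2\sqrt{\frac{2\alpha}\pi}\Big)-\log2 .
$$
If (i) fails, this is positive for $\alpha<\frac\pi8\big(\kappa(\xi)^2-\frac2\pi\big)^2$ and large $\beta$, so (ii) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
For (a) we use, as in Haagerup's work on the Khintchine inequality \cite{H}, the formula $\E|X|=\frac2\pi\int_0^\infty(1-\E\cos tX)\,t^{-2}dt$. For $|v|=1$ the hypothesis gives $\E\cos(t\,v\cdot\xi_1)\geq e^{-t^2/2}$, so $\E|v\cdot\xi_1|\leq\E|g|$. Gaussian mixtures satisfy the hypothesis by Jensen's inequality.

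For (b) and (d), let $n$ be even. Suppose that the even moments of $\xi$ of order less than $2n$ are Gaussian, and that $\E\xi^{2n}<\E g^{2n}$. The function $\phi_1$ is even with bounded derivatives, and $\phi_1^{(2n)}(0)<0$ by (\ref{eq:phi}). Thus, for small $\eps$,
$$
\E\phi_1(\eps\xi)-\E\phi_1(\eps g)=\frac{\phi_1^{(2n)}(0)}{(2n)!}\big(\E\xi^{2n}-\E g^{2n}\big)\eps^{2n}+o(\eps^{2n})>0,
$$
and (\ref{eq:order}) fails. The case $n=2$ is (b). For (d), take the Gauss--Hermite quadrature law with $n$ nodes. Its first $2n-1$ moments are Gaussian. The square of the $n$-th monic Hermite polynomial vanishes on its support, so $\E\xi^{2n}=\E g^{2n}-n!$.

In (c) we have $\E\xi^4=1/d$, so $d\leq1/3$ is necessary. Conversely, the even function $\log\frac{2+\cos x}3+\frac{x^2}6$ vanishes at $0$ and has second derivative $\frac{(1-\cos x)^2}{3(2+\cos x)^2}$, so it is nonnegative. For $d\leq1/3$ and $x=t/\sqrt d$, Bernoulli's inequality then gives
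$$
\E\cos(t\xi)=1-d(1-\cos x)\geq\Big(\frac{2+\cos x}3\Big)^{3d}\geq e^{-t^2/2},
$$
and (a) applies.
\end{proof}

\subsection{The region of universality}

\begin{proof}[Proof of (\ref{eq:sandwich})]
The lower bound is (\ref{eq:lower}). By (\ref{eq:phi}) the function $y\mapsto\phi_s(\sqrt y)$ is concave, so $v\cdot\xi_1\preceq|v|$ by Jensen's inequality.

Let $\nu\leq\gamma_R$. On $\{v(\t)=v\}$ each large coordinate has the sign of $v_\mu$ and modulus at least $|v_\mu|$. Hence $\nu_v$ is at most $e^{-N|v|^2/2\beta}$ times the Gaussian law of the other coordinates. Deleting patterns lowers the Hopfield partition function. So Proposition \ref{pr:2} gives, uniformly in $v$,
$$
P_N(\nu_v,v\cdot\xi_1)\leq P_N(\nu_v,|v|)+o(1)\leq P_N(\gamma,|v|)-\frac{|v|^2}{2\beta}+o(1).
$$
The functions $P_N(\gamma,\cdot)$ are $1$-Lipschitz, so they converge to $B$ uniformly on $[0,R]$. For $\nu=\gamma_R^{>\eps}$ and small $\delta$, only vectors with $|v|\geq\eps/2$ occur. Lemma \ref{le:2} now yields
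\begin{equation}\label{eq:upper}
\limsup_NA_N^\xi(\gamma_R^{>\eps})\leq\max_{b\geq\eps/2}\Big\{B(b)-\frac{b^2}{2\beta}\Big\},\qquad0\leq\eps<R.
\end{equation}
Take $\eps=0$ and use (\ref{eq:cut}) and (\ref{eq:ABC}).
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:2}]
We assume that some $b>0$ is a maximizer in (\ref{eq:ABC}), and show that $\alpha\leq\alpha_*$.

Let $G_N(r,b)=P_N(\nu,b)$, with $\nu$ the uniform probability on $\{|\t|=r\}$. These functions are convex and uniformly Lipschitz, and they vanish at the origin. Along a subsequence they converge to a convex function $G$. The corresponding random pressures are $L(g)$-Lipschitz in $r$, and they concentrate by (\ref{eq:var}). The radial density of $\gamma$ is proportional to $r^{K-1}e^{-Nr^2/2\beta}$, so Laplace's method gives
$$
B(\cdot)=\max_{r>0}\Big\{G(r,\cdot)+\alpha\log r-\frac{r^2}{2\beta}\Big\}+\text{const}.
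$$
Thus $G(r,b)+\alpha\log r-(r^2+b^2)/2\beta$ has a maximizer with $r,b>0$, which we fix. At this point the convex function $G$ is touched from above by a smooth function. So it is differentiable there, with
$$
\partial_bG=b/\beta=:M>0,\qquad r\,\partial_rG=r^2/\beta-\alpha .
$$

Consider the model with these values of $r$ and $b$, perturbed by (\ref{eq:pert}). By (F1), choose $\theta^N$ so that all $\Delta_{n,k}$ tend to zero, both for this model and for the one without site $N$. Put
$$
M_\ell=\frac1N\sum_i\s_i^\ell,\qquad Q_{\ell\ell'}=\frac1N\sum_i\s_i^\ell\s_i^{\ell'},\qquad e_{\ell\ell'}=\frac1N\sum_i\s_i^\ell\,g_i\cdot\t^{\ell'}.
$$
For $|\lambda|<1$, the quantities $N^{-1}\log\omega(\exp(N\lambda M_1))$ and $N^{-1}\log\omega(\exp(N\lambda e_{11}))$ converge in probability to $G(r,b+\lambda)-G(r,b)$ and $G(r+\lambda r,b)-G(r,b)$. By Chernoff's bound, the differentiability of $G$ and the bound $|e_{11}|\leq rL(g)$,
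\begin{equation}\label{eq:self}
\av{|M_1-M|}\to0,\qquad\av{|e_{11}-r^2/\beta+\alpha|}\to0.
\end{equation}
Pass to a subsequence along which the overlap arrays of both models converge in law. For the full model let $\zeta$ be the limit law of $q_{12}$, let $q_0\geq0$ be the minimum of its support, and put
$$
\chi_\t=r^2-\lim\av{q_{12}}\geq0,\qquad\chi_\s=1-\lim\av{Q_{12}}.
$$
We derive three relations between these numbers.

\medskip
\noindent\emph{Step 1: we have}
\begin{equation}\label{eq:one}
\chi_\t\,(1/\beta-\chi_\s)=\alpha .
\end{equation}
Gaussian integration by parts gives
$$
\av{e_{11}}=r^2-\av{Q_{12}q_{12}},\qquad\av{e_{12}}=\av{q_{12}}+r^2\av{Q_{12}}-2\av{Q_{13}q_{23}}.
$$
Since $\Delta_{2,1}\to0$, we have $2\av{Q_{13}q_{23}}=\av{Q_{12}}\av{q_{12}}+\av{Q_{12}q_{12}}+o(1)$. Therefore $\av{e_{11}-e_{12}}\to\chi_\t\chi_\s$.

Next we integrate by parts on the sphere, in the variable $\t^1$, along the tangent field $X=\t^2-q_{12}\t^1/r^2$. Its divergence is $-(K-1)q_{12}/r^2$. We get
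$$
\av{e_{12}}=\frac1{r^2}\av{q_{12}\Big(e_{11}+\frac{K-1}N\Big)}+O(N^{-1/3}).
$$
The error is $N^{-1}$ times the average of the derivative of (\ref{eq:pert}) along $X$. That average is $O(N^{2/3})$ by Gaussian integration by parts, because the derivative of $Y_k$ along $X$ has covariance at most $k$ in modulus with any value of $Y_k$. By (\ref{eq:self}), $\av{e_{12}}=\av{q_{12}}/\beta+o(1)$, and so $\av{e_{11}-e_{12}}\to\chi_\t/\beta-\alpha$. Comparing the two limits proves (\ref{eq:one}). In particular $\chi_\t>0$.

\medskip
\noindent\emph{Step 2: we have}
\begin{equation}\label{eq:two}
M\chi_\t\leq\sqrt{\alpha q_0}.
\end{equation}
Fix $t>q_0$ which is not an atom of $\zeta$. Let $f_n$ be the indicator of the event that $q_{\ell\ell'}\leq t$ for all $\ell<\ell'\leq n$. In the limit, the identities in (F1) extend from powers to bounded measurable functions of the overlap. They give, for each $\ell\leq n$,
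$$
\lim\av{f_n\mathbf 1\{q_{\ell,n+1}>t\}}=\frac1n\,\zeta((t,\infty))\lim\av{f_n}.
$$
By a union bound and induction, $\lim\av{f_n}\geq\zeta([0,t])^{n-1}>0$.

Let $w=N^{-1}\sum_ig_i$, so that $|w|\to\sqrt\alpha$ in $L_2$. Gaussian integration by parts, (\ref{eq:self}) and $\Delta_{n,1}\to0$ give
$$
\av{f_n\,w\cdot\t^1}=\av{f_n\Big(\sum_{\ell\leq n}M_\ell\,q_{1\ell}-nM_{n+1}q_{1,n+1}\Big)}=M\chi_\t\av{f_n}+o(1).
$$
By symmetry we may replace $\t^1$ on the left by $\bar\t=n^{-1}\sum_{\ell\leq n}\t^\ell$. When $f_n=1$ we have $|\bar\t|^2\leq t+r^2/n$. Hence $M\chi_\t\leq\sqrt{\alpha(t+r^2/n)}$. Letting $n\to\infty$ and $t\downarrow q_0$ proves (\ref{eq:two}). In particular $q_0>0$.

\medskip
\noindent\emph{Step 3: we have}
\begin{equation}\label{eq:three}
1/\beta-\chi_\s\leq c_*M/\sqrt{q_0}.
\end{equation}
Let $\omega'$ be the state without site $N$, let $\zeta'$ be its limiting overlap law, and put $\Psi_N(x)=\E\log\omega'(\cosh(x+g_N\cdot\t))$. By symmetry between the sites, $\Psi_N'(b)=\av{M_1}$ and $\Psi_N''(b)=1-\av{Q_{12}}$. By (F2), $\Psi_N\to\Psi_{\zeta'}$. Since $|\Psi_N'''|\leq2$, the first two derivatives converge as well. So
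$$
\Psi_{\zeta'}'(b)=M=b/\beta,\qquad\Psi_{\zeta'}''(b)=\chi_\s .
$$
Since $\cosh\geq1$, we have
$$
\omega'(q_{12}\leq t)\leq\omega(q_{12}\leq t)\;\omega'\big(\cosh(b+g_N\cdot\t)\big)^2,
$$
and the last factor is bounded in probability. Taking $t<q_0$ shows that $\zeta'$ is supported in $[q_0,r^2]$. By (\ref{eq:phi}) and (\ref{eq:cstar}), with $z=b/\sqrt s$,
$$
\frac{\phi_s'(b)}b-\phi_s''(b)=\frac{\phi_s'(b)}{\sqrt s}\Big(\frac1z-\frac{e^{-z^2/2}}{J(z)}\Big)\leq\frac{c_*}{\sqrt{q_0}}\,\phi_s'(b)\qquad\text{for }s\geq q_0 .
$$
Integrating against the measure $\rho$ that Proposition \ref{pr:1} associates with $\zeta'$ gives (\ref{eq:three}).

\medskip
Together, the three relations give
$$
\alpha=\chi_\t(1/\beta-\chi_\s)\leq c_*M\chi_\t/\sqrt{q_0}\leq c_*\sqrt\alpha,
$$
that is, $\alpha\leq\alpha_*$.

It remains to check that $c_*\leq2/5$. This amounts to
$$
F(z):=\frac{ze^{-z^2/2}}{1-2z/5}-J(z)\geq0\qquad\text{for }0<z<5/2.
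$$
We have $F(0)=0$, and $F'$ has the sign of $10z^2-29z+20$. So the only interior local minimum is at $z=(29+\sqrt{41})/20$. There the first term of $F$ exceeds $1.26$, while $J\leq\sqrt{\pi/2}<1.26$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:2}]
Divide (\ref{eq:ground}) by $\beta$ and let $\beta\to\infty$ after $N\to\infty$. Theorems \ref{th:1} and \ref{th:2}, with the bounds that follow (\ref{eq:ground}), give the claims for $\E L^2$ in place of $\E L$. Moreover $\operatorname{Var}L(\xi)\to0$. For bounded noise this follows from Talagrand's concentration inequality, since $L$ is convex and $N^{-1/2}$-Lipschitz. It extends to every noise by (\ref{eq:L}).
\end{proof}

\subsection{Rates and derivatives}

\begin{proof}[Proof of Theorem \ref{th:3}]
Fix $R$ so large that, for both $\xi$ and $g$, the right side of (\ref{eq:cut}) tends to zero and
$$
\E\,\omega(|\t|>R)\leq\P(\beta L>R/2)+\gamma(|\t|>R/2)\leq Ce^{-cN}.
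$$

We first exclude macroscopic coordinates. For every $0<\eps<R$,
$$
\limsup_NA_N^\xi(\gamma_R^{>\eps})<A^g\leq\liminf_NA_N^\xi(\gamma_R).
$$
If $\xi$ is universal, the strict inequality follows from Theorem \ref{th:1}(iii) and (\ref{eq:gauss}). In the non-retrieval phase it follows from (\ref{eq:upper}). By (\ref{eq:conc}) we conclude that
\begin{equation}\label{eq:macro}
\E_\xi\,\omega(\|\t\|_\infty>\eps)\leq C_\eps e^{-c_\eps N}.
\end{equation}

Now we exclude the intermediate scales. Let $p=m+1$ and
$$
D_u=\{|\t|\leq R,\ \|\t\|_p\leq u\}.
$$
For $u\geq u_0$, apply the second part of Lemma \ref{le:1} to $\gamma$ restricted to $D_{2u}$:
\begin{align*}
\E_\xi\,\omega(D_{2u}\setminus D_u)&\leq\E_\xi\,\omega(D_u^c\,|\,D_{2u})\leq e^{CNu^p}\,\E_g\,\omega(D_u^c\,|\,D_{2u})\\
&\leq e^{CNu^p}\,\E_g\,\omega\big(D_u^c\ \big|\ |\t|\leq R\big)\leq e^{CNu^p-cNu^2}.
\end{align*}
The last step is (\ref{eq:rot}). Since $p>2$, there is $u_1>0$, independent of $N$, such that this is at most $e^{-cNu^2/2}$ for $u\leq u_1$. Choose $\eps$ with $\eps^{p-2}R^2\leq u_1^p$. Then $|\t|\leq R$ and $\|\t\|_\infty\leq\eps$ imply $\t\in D_{u_1}$. Summing over $u=2^ju_0\leq u_1$ and using (\ref{eq:macro}), we get for $D=D_{u_0}$
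\begin{equation}\label{eq:micro}
\E_\xi\,\omega(D^c)+\E_g\,\omega(D^c)\leq C\exp(-cN^{2/p}).
\end{equation}

On $D$, Lemma \ref{le:1} applies with $u_0^p=CN^{-(m-1)/2}$. Conditioning $n$ replicas on $D$ changes a probability by at most $n\,\omega(D^c)$. So the second part of the lemma and (\ref{eq:micro}) give (b).

For (a), by the first part of the lemma it suffices to show that $\E[-\log\omega(D)]$ decays faster than any power of $N$, for both noises. If $\omega(D^c)\leq1/2$, then $-\log\omega(D)\leq2\omega(D^c)$. In any case $-\log\omega(D)\leq N\beta L^2/2+\log2$, because $\gamma(D)\geq1/2$ for large $N$. The claim follows from (\ref{eq:micro}) and the Cauchy--Schwarz inequality.

For (c), the function $|\hat\t_\mu|^k\mathbf 1\{|\t|\leq R\}$ is bounded by $CN^{k/2}$, and its average for Gaussian noise is $O(1)$ by rotation invariance. Applying (b) to its level sets gives the same bound for $\xi$. The contribution of $\{|\t|>R\}$ is exponentially small by the Cauchy--Schwarz inequality, since $|\t|$ has bounded moments. Finally, the $k$-th derivative of $\omega(\s_i\hat\t_\mu)$ in $\xi_{i\mu}$ is $(\beta/N)^{k/2}$ times the cumulant of order $k+1$ of $\s_i\hat\t_\mu$ under $\omega$. This cumulant is at most $C_k\,\omega(|\hat\t_\mu|^{k+1})$ in modulus.
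\end{proof}

\section{Further Remarks and Open Problems}

The number $-\kappa(\xi)^2/2$ is the ground state energy per spin of the model with a fixed number $k$ of patterns, in the limit $N\to\infty$ followed by $k\to\infty$. Theorem \ref{th:1} therefore says that universality in the whole phase diagram is decided at one corner of it, that of zero load and zero temperature. By Corollary \ref{cor:1}(d), matching finitely many Gaussian moments never guarantees it.

By (\ref{eq:sandwich}), the set of $(\alpha,\beta)$ at which all noises have the same pressure is exactly $\{A^\pm=A^g\}$. The smallest load above which this holds at all temperatures lies between $(\pi-2)^2/8\pi$, by \cite[Proposition 1.6]{ABC}, and $\alpha_*\leq0.16$. We have not determined it. Our argument uses only the stationarity of a retrieval state, and not the value of its free energy. Indeed, (\ref{eq:one})--(\ref{eq:three}) are a version, valid without replica symmetry, of the equations from which Amit, Gutfreund and Sompolinsky \cite{AGS} obtained the capacity $0.138$ for metastable retrieval. We do not expect this method to go below that value.

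Theorem \ref{th:3} assumes $\E\xi^3=0$. For a skewed noise the factor in Lemma \ref{le:1} is $e^{C\sqrt N}$, and we do not know whether contiguity holds. It would also be interesting to know whether the sufficient condition for non-universality of \cite{CS} has a converse like Corollary \ref{cor:2} for the norms from $\ell_2$ to $\ell_p$, $1<p<2$.

\end{document}
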